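# Tight Size and Branching Bounds for Weight-Independent Formulations of the Collapsed $k$-Core Problem with Fixed Budget and $k\ge3$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Collapsed $k$-Core Problem asks for $b$ users of an $n$-node network whose removal leaves the smallest $k$-core. We consider the version with node weights in $\{0,1\}$, and determine how strong a formulation can be when its constraints do not depend on the weights. Fix $k\ge3$, the budget $b$, and an approximation factor. Listing all removals gives an exact linear formulation with $\binom nb$ inequalities. We construct graphs of bounded degree on which every linear relaxation achieving the factor needs $\Omega(n^b)$ inequalities, and every semidefinite one needs size $n^b/\operatorname{polylog}n$. We then allow branching on the removal variables. For every fixed $\alpha\in[0,b]$, the best formulations of size at most $n^\alpha$ need $n^{b-\lfloor\alpha\rfloor+o(1)}$ branch-and-bound leaves in the worst case, which is what partial enumeration achieves. For $\alpha\ge1$, this remains true when all the Benders-like, no-good, dominance, symmetry-breaking and follower inequalities of Cerulli et al. (2023) are added free of charge. No complexity assumption is used.

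## 1 Introduction

A common model of engagement in a social network lets a user stay as long as at least $k$ of her contacts stay. A few departures can then start a cascade, at the end of which only the $k$-core of the residual graph is left. The Collapsed $k$-Core Problem (Zhang et al., 2017) looks for the $b$ users, called *collapsers*, whose departure does the most damage.

Cerulli et al. (2023) gave the first mathematical programming formulations of this problem: a time-dependent integer program, a sparse model with Benders-like cuts, and a nonlinear model obtained by duality. They strengthened them with several families of valid inequalities. Their experiments use budgets between 3 and 5, for which enumeration takes polynomial time. Even so, the average root gaps exceed 70%, and no instance with more than 1000 nodes after pre-processing is solved. This raises the question of what a better formulation could achieve for a fixed budget.

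The question needs some care, because one inequality stating the optimal value closes the root gap of any single instance. As is usual for extended formulations, we let the constraints depend arbitrarily on the graph, on $k$ and on $b$, but not on the objective. The objective counts the surviving members of a given community, that is, it has node weights in $\{0,1\}$. The time-dependent model handles such weights without any change to its constraints.

There is a naive way to trade formulation size against search. One branches until $b-\sigma$ collapsers are fixed, and then solves a linear program with one variable for each choice of the other $\sigma$. This takes size at most $n^\sigma$ and $O(n^{b-\sigma})$ leaves. We show that, in the worst case, no weight-independent formulation does substantially better.

**Contributions.** Let $k\ge3$, $b\ge1$ and a factor $\rho\ge1$ be fixed. For weight-independent formulations we prove the following.

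1. A root bound within a factor $\rho$ of the optimum requires $\Theta(n^b)$ linear inequalities in the worst case, even on graphs of maximum degree $k+2b+1$. Semidefinite constraints save at most a polylogarithmic factor.
2. With branching on the collapser variables, formulations of size $n^\alpha$ require $n^{b-\lfloor\alpha\rfloor+o(1)}$ leaves in the worst case, for each fixed $\alpha\in[0,b]$. The branching rule may depend on the weights in any way. The trade-off is a staircase: for $b=5$, a semidefinite formulation of size $n^{2.99}$ needs $n^{3-o(1)}$ leaves, like the naive formulation of size $n^2$.
3. For $\alpha\ge1$, the lower bound survives exact separation of five families of cuts of Cerulli et al. at every subproblem. These cuts do not count towards the size, and two of the families depend on the weights.

Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 states the results and proves the upper bound. Section 5 constructs the hard instances. Section 6 finds cheap fractional points in small relaxations, and Section 7 derives the lower bounds from them. Section 8 concludes.

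## 2 Literature Review

Zhang et al. (2017) proved that the problem is NP-hard. For $k\ge3$ it is W[P]-hard with parameter $b$ (Mathieson, 2010; Luo et al., 2021). These reductions simulate monotone circuits by cascades, and we borrow that idea. They concern running time and do not give unconditional bounds on formulations.

The study of formulation size goes back to Yannakakis (1991). The closest work on solutions of fixed cardinality is by Gajarský et al. (2018). They prove a lower bound of $n^{\Omega(\sqrt b)}$ for exact linear formulations of independent sets of size $b$. They also show that first-order definable problems have formulations of linear size on graph classes of bounded expansion, including bounded degree. Our results show that cascades behave very differently on such graphs. Kwan et al. (2022) construct polytopes with at most $N$ vertices, dimension $N^{o(1)}$ and extension complexity $N^{1-o(1)}$. For them, listing the vertices is nearly optimal among exact linear descriptions.

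Lower bounds for approximate formulations of constraint satisfaction problems are due to Chan et al. (2016) and Kothari et al. (2017) in the linear case, and to Lee et al. (2015) in the semidefinite case. Kothari and Lin (2026) and Pelleriti and Pokutta (2026) recently reached nearly exponential and exponential semidefinite bounds, respectively. These theorems determine the logarithm of the size at best up to a constant factor. In our setting, that constant separates $n^{\Omega(b)}$ from $n^b$, and so decides whether enumeration can be beaten.

Dey et al. (2023) and Gläser and Pfetsch (2024) bound the size of branch-and-bound trees with general disjunctions for specific formulations. Cevallos et al. (2018) bound the number of integer variables in arbitrary small mixed-integer formulations of several classical problems. We know of no published lower bound for arbitrary formulations of the Collapsed $k$-Core Problem.

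Several ingredients of our proof are known. The signed density of Section 6.1 is the parity construction of Grigoriev (2001). Sunflowers and graphs of polynomials are classical tools for monotone circuits (Razborov, 1985; Andreev, 1985; Alon and Boppana, 1987). Section 6.3 follows the strategy of Lee et al. (2015), which tests a signed density against squares of low-degree matrix polynomials. Its normalization is that of Kiefer and Wolfowitz (1960). We combine these tools so that the exponent is preserved, and so that the conclusion holds at all shallow subproblems simultaneously.

## 3 Notations

Let $\mathcal G=(V,E)$ be a graph with $n$ nodes. A *$k$-subcore* is a node set inducing a subgraph of minimum degree at least $k$. The $k$-core $C_k(\mathcal G)$ is the union of all $k$-subcores. For a $b$-subset $W\subseteq V$, let $w^W$ and $y^W$ be the incidence vectors of $W$ and of $C_k(\mathcal G\setminus W)$. For weights $c\in\{0,1\}^V$, put
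$$\mathrm{OPT}(c)=\min_{|W|=b}c^\top y^W .$$
We write $[t]=\{1,\dots,t\}$, $a^-=\max\{-a,0\}$, and $w(S)=\sum_{i\in S}w_i$.

A $b$-set $W$ is *undominated* if no other $b$-set $W'$ satisfies $C_k(\mathcal G\setminus W')\subseteq C_k(\mathcal G\setminus W)$. Such a set is the unique optimum for $c=\mathbf 1-y^W$, so no reduction that is valid for all weights can discard it.

**Definition 1.** A *relaxation of size $s$* is a set
$$Q=\{(w,y)\in\mathbb R^V\times\mathbb R^V:\ \exists\,\xi\text{ with }(w,y,\xi)\in\mathcal A,\ L(w,y,\xi)\succeq0\},$$
where $\mathcal A$ is an affine subspace and $L$ is an affine map into the symmetric $s\times s$ matrices. It is *linear* if $L$ is diagonal, in which case $s$ counts the inequalities.

A *formulation of size at most $s$* assigns a relaxation $Q_A$ of size at most $s$ to each $A\subseteq V$ with $|A|\le b$. The set $Q_A$ must contain $(w^W,y^W)$ for every undominated $W\supseteq A$.

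Equations and auxiliary variables are free, and the coefficients are arbitrary reals. An ordinary model has the same $Q_A$ for all $A$. Definition 1 also allows the model to be rebuilt whenever a collapser is fixed.

**Definition 2.** A *tree* is a finite binary tree of subproblems $(A,B)$ with root $(\emptyset,\emptyset)$. An internal subproblem has $|A|<b$, and its children are $(A\cup\{i\},B)$ and $(A,B\cup\{i\})$ for some $i\notin A\cup B$. The bound of a subproblem is
$$\mathrm{LB}_c(A,B)=\inf\{c^\top y:\ (w,y)\in Q_A,\ w_i=1\ (i\in A),\ w_i=0\ (i\in B)\}.$$
A tree is a *$\rho$-certificate* for $c$ if every leaf has bound at least $\mathrm{OPT}(c)/\rho$.

We use two classical results. A *sunflower* is a family of sets whose pairwise intersections all equal one set, its kernel. A single set is a sunflower with empty kernel.

- **Sunflower lemma** (Erdős and Rado, 1960). Any family of more than $m!\,t^m$ distinct $m$-sets contains a sunflower with $t+1$ members.
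- **Bounded differences** (McDiarmid, 1989). Let $Z$ be a function of independent variables, the $i$-th of which can change $Z$ by at most $d_i$. For $t\ge0$, each of $\Pr[Z\ge\mathbb EZ+t]$ and $\Pr[Z\le\mathbb EZ-t]$ is at most $\exp(-2t^2/\sum_id_i^2)$.

## 4 Formulation size versus tree size

We start with partial enumeration.

**Theorem 1.** For every graph and every $\sigma\in\{0,\dots,b\}$, some linear formulation of size at most $\binom n\sigma$ has, for every $c$, a $1$-certificate with at most $(n+1)^{b-\sigma}$ leaves.

*Proof.* For $|A|\ge b-\sigma$, let $Q_A$ be the convex hull of the points $(w^W,y^W)$ with $W\supseteq A$. There are at most $\binom n\sigma$ of them, and each needs one nonnegative multiplier. For smaller $A$, let $Q_A$ be defined by $w(V)=b$.

Branch in a fixed order until $|A|=b-\sigma$ or all variables are fixed. In the first case the bound is at least $\mathrm{OPT}(c)$. Otherwise the subproblem is infeasible. A leaf is determined by its set $A$, which has at most $b-\sigma$ elements. ∎

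The main result says that, in the worst case, a formulation a constant factor smaller than this one pays almost a factor $n$ in leaves.

**Theorem 2.** Fix $k\ge3$, $b\ge1$, $\rho\ge1$ and $\varepsilon\in(0,1)$. There are constants $\gamma,r>0$ such that, for every large $n$, there are an $n$-node graph of maximum degree at most $k+2b+1$ and a random vector $c\in\{0,1\}^V$ with the following property.

Let $\sigma\in[b]$. Take any linear formulation of size at most $\gamma n^\sigma$, or any semidefinite formulation of size at most $\gamma n^\sigma/(\log n)^r$. With probability at least $1-\exp(-n^{1-\varepsilon})$, every $\rho$-certificate for $c$ has at least $n^{b-\sigma+1-\varepsilon}$ leaves.

**Corollary 1.** Fix $k\ge3$, $b\ge1$ and $\rho\ge1$. The following hold in the worst case over $n$-node graphs.

1. The least size of a linear formulation whose root bound is at least $\mathrm{OPT}(c)/\rho$ for all $c\in\{0,1\}^V$ is $\Theta(n^b)$. For semidefinite formulations it is at least $n^b/\operatorname{polylog}n$.
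2. For fixed $\alpha\in[0,b]$, the best linear or semidefinite formulation of size at most $n^\alpha$ needs $\rho$-certificates with $n^{b-\lfloor\alpha\rfloor+o(1)}$ leaves for its worst weights.

*Proof.* For the first statement, take $\sigma=b$ in both theorems. For the second, take $\sigma=\lfloor\alpha\rfloor$ in Theorem 1 and, if $\alpha<b$, take $\sigma=\lfloor\alpha\rfloor+1$ in Theorem 2 with arbitrarily small $\varepsilon$. ∎

The small failure probability also allows some dependence on the weights. Given any list of fewer than $\exp(n^{1-\varepsilon})$ formulations of the stated size, one vector $c$ is hard for all of them. In contrast, a list of $2^n$ formulations can contain the inequality $c^\top y\ge\mathrm{OPT}(c)$ for every $c$. A related selection question for Steiner problems is studied in arXiv:2612.22610, Section 19.1.

We finally turn to the cuts of Cerulli et al. (2023). Put $J_S=V\setminus C_k(\mathcal G\setminus S)$ and $J_i=J_{\{i\}}$. With weights, their Benders-like and no-good cuts read
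$$c^\top y\ge c(K)\,\bigl(1-w(K)\bigr)\qquad\text{for every $k$-subcore }K,\tag{1}$$
$$c^\top y\ge (c^\top y^W)\,\bigl(w(W)-b+1\bigr)\qquad\text{for every $b$-set }W.\tag{2}$$
Their dominance and symmetry-breaking inequalities have the form (3), and their follower inequalities are (4):
$$w_j\ge w_i\qquad\text{for certain }i\ne j\text{ with }J_i\subseteq J_j,\tag{3}$$
$$w(J_S)\le|S|\qquad\text{for }|S|<b.\tag{4}$$

**Theorem 3.** For $\sigma\ge2$, Theorem 2 remains true if all the inequalities (1)–(4) are added to every subproblem without being counted in the size.

Their remaining inequalities draw their strength from $(k+1)$-subcores. These have weight zero in our instances, where every node of weight one has degree $k$.

## 5 A family of hard instances

We build a graph in which the collapsers specify a polynomial and the cascade evaluates it. The weights then test the values against an inconsistent system of parity equations.

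### 5.1 Parameters and patterns

Choose an integer $p$ and an odd integer $\ell$ with
$$\ell^2\ge16bp,\qquad b(\ell+1)<\varepsilon p.\tag{5}$$
This is possible with $p$ large and $\ell$ close to $4\sqrt{bp}$. Put $r=bp$, $h=p-\ell$ and $m=\binom\ell2$. Then $h\ge2$, $p\ge b+1$ and $m\ge r$. Let $q>m$ be a large prime, and put $H=q^h$. All constants below may depend on $k,b,\rho,\varepsilon$, but not on $q$.

The graph contains $b$ disjoint *groups* $U_1,\dots,U_b$, each a copy of $\mathbb F_q^p$. Their nodes are the *selectors*, and $U$ denotes their union. A *transversal* $x=(x^1,\dots,x^b)$ consists of one selector from each group. We identify the set $X$ of transversals with $\mathbb F_q^r$.

Let $\mathcal E$ be the edge set of an auxiliary complete graph on $[\ell]$. For $T\subseteq[\ell]$, let $\partial T$ be its cut, and write $\partial v=\partial\{v\}$. Fix distinct elements $\omega_e\in\mathbb F_q$ for $e\in\mathcal E$. Define linear forms on $X$ by
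$$\lambda_e(x)=\sum_{i=1}^r x_i\,\omega_e^{\,i-1}\quad(e\in\mathcal E),\qquad\lambda_t(x)=\sum_{g=1}^b x^g_t\quad(t\in[h]).$$
Each form $\lambda_j$, with $j\in\mathcal E\cup[h]$, splits over the groups as $\lambda_j(x)=\sum_g\lambda_j^g(x^g)$. The *block* of $x$ is $\beta(x)=(\lambda_t(x))_{t\in[h]}$. There are $H$ blocks.

A *pattern* $\pi$ consists of a vertex $v\in[\ell]$ and a value $a_j\in\mathbb F_q$ for each $j\in\partial v\cup[h]$. Its block is $(a_t)_{t\in[h]}$. A transversal $x$ *matches* $\pi$ if $\lambda_j(x)=a_j$ for all these $j$. There are $\ell q^{p-1}$ patterns, and each transversal matches exactly one for each $v$.

### 5.2 The graph

We first describe a circuit, which consists of gates and rules. The rules are the following, where $j$ ranges over $\mathcal E\cup[h]$ and all values lie in $\mathbb F_q$:

- $\mathrm{In}[u]\Rightarrow\mathrm{Part}[g,j,\lambda_j^g(u)]$, for $u\in U_g$;
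- $\mathrm{Part}[1,j,a_1],\dots,\mathrm{Part}[b,j,a_b]\Rightarrow\mathrm{Diff}[j,a]$, whenever $a_1+\dots+a_b\ne a$;
- $\mathrm{Diff}[j,a]\Rightarrow\mathrm{Out}[\pi]$, whenever $\pi$ prescribes the value $a$ at $j$.

A gate is *derived from* $S\subseteq U$ if it follows by these rules from the gates $\mathrm{In}[u]$ with $u\in S$. A transversal $x$ derives $\mathrm{Diff}[j,a]$ exactly when $\lambda_j(x)\ne a$. Hence it derives $\mathrm{Out}[\pi]$ exactly when it does not match $\pi$. A set that misses a group derives no gate $\mathrm{Out}[\pi]$.

A *copy* of the circuit in the graph is built as follows.

1. Each gate is a path. Each rule is a node, joined to two nodes of every premise and to one node of its conclusion. The selector $u$ is joined to one node of $\mathrm{In}[u]$. A path has one node for each edge attached to it in this way.
2. The path of $\mathrm{Out}[\pi]$ is extended by $q$ further nodes, the *terminals* of $\pi$.
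3. A *support* of a node is a new clique on $k+b+1$ nodes, joined to that node by one edge. Each rule node receives $k-2$ supports. Each path node, whose degree so far is at most $3\le k$, receives supports until its degree is exactly $k$. These supports belong to the copy.

The graph $\mathcal G$ consists of the selectors, $k+b$ supports for each selector, and $b+1$ disjoint copies attached to the same selectors. Its maximum degree is $k+2b+1$.

Since $p\ge b+1$, there are $O(q^p)$ rules and terminals. So $\mathcal G$ has at most $C_0q^p$ nodes, for a constant $C_0$. Given $n$, take the largest prime $q$ with $(C_0+1)q^p\le n$. Pad the graph to $n$ nodes with disjoint cliques on $k+1$ or $k+2$ nodes. Bertrand's postulate gives $q^p=\Theta(n)$.

**Lemma 1.** Let $W\subseteq V$ with $|W|\le b$.

(a) $C_k(\mathcal G\setminus W)$ contains every selector outside $W$.

(b) If $W$ misses a copy, then $C_k(\mathcal G\setminus W)$ contains all gates of that copy that are not derived from $W\cap U$.

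(c) In any copy, a $k$-subcore $K$ is disjoint from the gates derived from $U\setminus K$.

*Proof.* Take all selectors and all support nodes outside $W$. Each support keeps at least $k+1$ nodes, and each selector keeps at least $k$ neighbors in its supports. This set is therefore a $k$-subcore, which proves (a).

For (b), add the underived gates of the copy, and its rule nodes that have an underived premise. Such a rule node has two neighbors in that premise and $k-2$ in its supports. Now consider an underived gate. Every rule in which it occurs, as premise or as conclusion, has an underived premise. If the gate is $\mathrm{In}[u]$, then $u\notin W$. So each of its nodes keeps all $k$ neighbors, and the enlarged set is a $k$-subcore avoiding $W$.

For (c), recall that path nodes have degree $k$. If a gate meets $K$, then the whole gate and all its neighbors lie in $K$. Thus $\mathrm{In}[u]$ misses $K$ when $u\notin K$. If all premises of a rule miss $K$, the rule node has at most $k-1$ neighbors in $K$. It is then outside $K$, and so is its conclusion. Induction on the derivation completes the proof. ∎

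### 5.3 The weights

Choose independent uniform signs $\varphi(\beta,e,a)\in\{\pm1\}$, indexed by blocks $\beta$, edges $e\in\mathcal E$ and values $a\in\mathbb F_q$. A pattern with vertex $v$, block $\beta$ and values $a_e$ is *violated* if
$$\prod_{e\in\partial v}\varphi(\beta,e,a_e)=+1.$$
Let $c=c_\varphi$ be one on the terminals of violated patterns, in all copies, and zero elsewhere.

A transversal $x$ reads the $m$ signs indexed by
$$S_x=\{(\beta(x),e,\lambda_e(x)):e\in\mathcal E\}.$$
They form a uniformly distributed vector $z_x\in\{\pm1\}^{\mathcal E}$. Distinct polynomials of degree less than $r$ agree at fewer than $r$ points, so
$$|S_x\cap S_{x'}|<r\qquad\text{for }x\ne x'.\tag{6}$$

Write $\chi_I(z)=\prod_{e\in I}z_e$ and $f(z)=\sum_{v\in[\ell]}(1+\chi_{\partial v}(z))/2$. Then $x$ matches exactly $f(z_x)$ violated patterns. The product of all the $\chi_{\partial v}$ is $1$ and $\ell$ is odd, so they cannot all be $-1$. Hence $1\le f\le\ell$. Put $\Lambda=(b+1)q$.

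**Lemma 2.** Every transversal $x$ is undominated. For every $\varphi$, we have $c^\top y^x=\Lambda f(z_x)$ and $\mathrm{OPT}(c)\ge\Lambda$.

*Proof.* A $b$-set $W\ne x$ misses a selector of $x$. By Lemma 1(a), this selector lies in $C_k(\mathcal G\setminus W)$, while it is not in $C_k(\mathcal G\setminus x)$. So $x$ is undominated.

By Lemma 1, the $\Lambda$ terminals of a pattern survive the removal of $x$ if $x$ matches the pattern, and all leave otherwise. Thus $c^\top y^x=\Lambda f(z_x)\ge\Lambda$.

A $b$-set that is not a transversal misses a group and misses a copy. All terminals of that copy survive. Since $f\ge1$, each block has a violated pattern. So the surviving weight is at least $qH\ge\Lambda$. ∎

## 6 Cheap points in small relaxations

We look for an affine combination of transversals that lies in a given relaxation and costs much less than $\Lambda$. Its coefficients will be close to a signed density under which $f$ has mean zero.

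### 6.1 A signed density

Put $M=2^{\ell-1}$ and
$$\kappa(z)=\sum_{T\subseteq[\ell],\ |T|<\ell/2}(-1)^{|T|}\chi_{\partial T}(z).$$

**Lemma 3.** For uniform $z$, we have $|\kappa|\le M$, $\mathbb E\kappa=1$ and $\mathbb E[\kappa f]=0$. Moreover, $\mathbb E[\kappa F^2]\ge0$ for every polynomial $F$ of degree at most $r$. In particular, $\kappa$ has nonnegative conditional mean given any $r$ or fewer coordinates.

*Proof.* The $M$ cuts in the sum are distinct. Hence $|\kappa|\le M$, $\mathbb E\kappa=1$ and $\mathbb E[\kappa\chi_{\partial v}]=-1$, which gives $\mathbb E[\kappa f]=0$.

Call two edge sets $I,I'$ of size at most $r$ equivalent if $I\triangle I'$ is a cut. Choose a representative $I_0$ of each class. For $I$ in that class, write $I\triangle I_0=\partial T_I$ with $|T_I|<\ell/2$. Since $|T_I|(\ell-|T_I|)\le2r$, condition (5) gives $|T_I|<\ell/4$.

For equivalent $I,I'$, we have $I\triangle I'=\partial(T_I\triangle T_{I'})$ and $|T_I\triangle T_{I'}|<\ell/2$. Therefore $\mathbb E[\kappa\chi_I\chi_{I'}]=(-1)^{|T_I|+|T_{I'}|}$. For inequivalent sets this mean is zero. So for $F=\sum_IF_I\chi_I$,
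$$\mathbb E[\kappa F^2]=\sum_{\text{classes }\mathcal C}\Bigl(\sum_{I\in\mathcal C}(-1)^{|T_I|}F_I\Bigr)^2\ge0.$$
For the last statement, take $F$ to be the indicator of an assignment to at most $r$ coordinates. ∎

From now on, put
$$\kappa_x=\kappa(z_x),\qquad\eta=\frac1{15\ell\rho},\qquad\delta=\frac\eta M.$$
Let $X'\subseteq X$ have $N$ elements. Let $(L_x)_{x\in X'}$ be positive semidefinite matrices of order $s\ge1$ that do not depend on $\varphi$. A *correction* is a vector $\nu\in\mathbb R_{\ge0}^{X'}$ with
$$\nu(X')\le2\eta,\qquad\sum_{x\in X'}\Bigl(\frac{\kappa_x}N+\nu_x\Bigr)L_x\succeq0.\tag{7}$$

### 6.2 Linear relaxations

We show that repairing one inequality takes expected mass $O(1/N)$, however many transversals it involves.

**Lemma 4.** There is a constant $\gamma_1>0$ such that, if the $L_x$ are diagonal and $s\le\gamma_1N$, a correction exists with probability at least $3/4$.

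*Proof.* We claim that there is a constant $C_1$ such that every fixed function $\psi:X'\to[0,1]$ satisfies
$$\mathbb E\Bigl[\Bigl(\sum_x\psi(x)(\kappa_x+\eta)\Bigr)^-\Bigr]\le C_1.\tag{8}$$

First let $D\subseteq X'$ have $t$ elements, with the sets $S_x$, $x\in D$, forming a sunflower. By (6), its kernel has fewer than $r$ elements. Condition on the signs in the kernel. The variables $\kappa_x+\eta$, $x\in D$, are then independent and lie in an interval of length $2M$. By Lemma 3, each has mean at least $\eta$. Their sum is thus negative with probability at most $e^{-t\delta^2/2}$, and it is always at least $-tM$. Hence, for a constant $C_2$,
$$\mathbb E\Bigl[\Bigl(\sum_{x\in D}(\kappa_x+\eta)\Bigr)^-\Bigr]\le tMe^{-t\delta^2/2}\le C_2t^{-2m}.\tag{9}$$

Now decompose $\psi$ greedily. Take a largest sunflower $D$ in its support, subtract $(\min_D\psi)\mathbf 1_D$, and repeat until nothing is left. The decomposition does not depend on $\varphi$, its coefficients are at most one, and the support shrinks at every step.

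When the support has $j$ elements, the sunflower lemma gives $j\le m!\,|D|^m$. By (9), that step contributes at most $C_2(m!)^2/j^2$. The negative part is subadditive and each $j$ occurs at most once. So (8) holds with $C_1=2C_2(m!)^2$.

Let $\psi_i(x)$ be the $i$-th diagonal entry of $L_x$. Discard the functions $\psi_i$ that vanish identically. Scale each of the others to have maximum one, attained at some $x(i)$. Put $d_i=\bigl(\sum_x\psi_i(x)(\kappa_x+\eta)\bigr)^-$ and
$$\nu_x=\frac1N\Bigl(\eta+\sum_{i:\,x(i)=x}d_i\Bigr).$$
This vector satisfies the matrix inequality in (7). By (8) and Markov's inequality, $\nu(X')\le\eta+4C_1s/N$ with probability at least $3/4$. Take $\gamma_1=\eta/(4C_1)$. ∎

### 6.3 Semidefinite relaxations

**Lemma 5.** There is a constant $\gamma_2>0$ such that, if $s(\log2s)^r\le\gamma_2N$, a correction exists with probability at least $3/4$.

*Proof.* *Normalization.* Put $\bar L=\frac1N\sum_xL_x$. If $\bar L=0$, take $\nu=0$. Otherwise restrict all matrices to the range of $\bar L$, so that $\bar L\succ0$.

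Choose a probability vector $\mu$ maximizing $\log\det Z$, where $Z=\bar L+\sum_x\mu_xL_x$. The derivative towards each unit vector is nonpositive, so
$$\operatorname{tr}(Z^{-1}L_x)\le\operatorname{tr}\bigl(Z^{-1}(Z-\bar L)\bigr)\le s.$$
Conjugation by $Z^{-1/2}$ preserves (7). We may therefore assume
$$Z=\mathrm{Id},\qquad\bar L\preceq\mathrm{Id},\qquad L_x\preceq s\,\mathrm{Id}.$$

Put $Y=\frac1N\sum_x\kappa_xL_x$. If $Y\succeq-\eta\,\mathrm{Id}$, then $\nu_x=\eta(1/N+\mu_x)$ is a correction. The matrix $P=\mathrm{Id}-Y/M$ is positive semidefinite, and its entries have degree at most $m$ in $\varphi$. It suffices to show that $P$ has an eigenvalue above $1+\delta$ with probability at most $1/4$.

*Comparison of two moments.* Let $a_j=\mathbb E\operatorname{tr}P^j$. Let $t=O(\log2s)$ be the least integer with
$$\Bigl(\frac{1+\delta}{1+\delta/2}\Bigr)^{2t}\ge4s.$$
Put $\zeta=s(mt)^r/N$. For $\gamma_2$ small enough, $3\sqrt\zeta\le\delta/2$.

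Expand $F=P^t$ as $\sum_IF_I\chi_I(\varphi)$, where $I$ ranges over sets of at most $mt$ sign indices. With the Frobenius norm, Parseval's identity gives $\sum_I\|F_I\|^2=a_{2t}$. For each $x$, write $F=F'_x+F''_x$, where $F''_x$ collects the terms with $|I\cap S_x|\ge r$.

By (6), an $r$-subset of $I$ lies in at most one $S_x$. So each term occurs in $F''_x$ for at most $(mt)^r$ transversals. Using $\bar L\preceq\mathrm{Id}$ for the first bound and $L_x\preceq s\,\mathrm{Id}$ for the second, Parseval's identity gives
$$\frac1N\sum_x\mathbb E\|L_x^{1/2}F'_x\|^2\le a_{2t},\qquad\frac1N\sum_x\mathbb E\|L_x^{1/2}F''_x\|^2\le\zeta a_{2t}.\tag{10}$$

Once the signs outside $S_x$ are fixed, the entries of $L_x^{1/2}F'_x$ have degree less than $r$ in $z_x$. Lemma 3 thus gives $\mathbb E[\kappa_x\|L_x^{1/2}F'_x\|^2]\ge0$. Expanding the square and applying the Cauchy–Schwarz inequality with (10), we get
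$$\mathbb E\operatorname{tr}(FYF)=\frac1N\sum_x\mathbb E\bigl[\kappa_x\|L_x^{1/2}(F'_x+F''_x)\|^2\bigr]\ge-M(2\sqrt\zeta+\zeta)\,a_{2t}.$$
It follows that
$$a_{2t+1}=a_{2t}-\tfrac1M\,\mathbb E\operatorname{tr}(FYF)\le(1+\delta/2)\,a_{2t}.$$

*The largest eigenvalue.* We may assume that $P$ is not identically zero, so all $a_j$ are positive. The Cauchy–Schwarz inequality gives $a_j^2\le a_{j-1}a_{j+1}$, so the ratios $a_{j+1}/a_j$ are nondecreasing. Since $a_0\le s$, we obtain $a_{2t}\le s(1+\delta/2)^{2t}$. By Markov's inequality, $P$ has an eigenvalue above $1+\delta$ with probability at most $a_{2t}/(1+\delta)^{2t}\le1/4$. ∎

### 6.4 Exponentially small failure probability

A tree may depend on the weights, so constant probability is not enough. The blocks supply the amplification: a cheap point stays cheap when the signs of a few blocks change. Call $X'$ *balanced* if each block contains at most $2N/H$ of its elements.

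**Lemma 6.** Let $q$ be large, and let $X'$ be balanced. Let $Q$ be a relaxation of size $s$ containing $(w^x,y^x)$ for all $x\in X'$, and put $s'=s+\ell q^{p-1}$. Assume that $Q$ is linear and $s'\le\gamma_1N$, or that $s'(\log2s')^r\le\gamma_2N$.

With probability at least $1-e^{-\delta^2H}$, there is $\theta\in\mathbb R^{X'}$ with $\theta(X')=1$ such that $(w,y)=\sum_x\theta_x(w^x,y^x)$ satisfies
$$(w,y)\in Q,\qquad0\le c^\top y<\Lambda/\rho,$$
and such that
$$\theta(X'')\le2M|X''|/N+4\eta\qquad\text{for all }X''\subseteq X'.\tag{11}$$

*Proof.* For each $x\in X'$, choose auxiliary variables $\xi^x$ witnessing $(w^x,y^x)\in Q$. Form $L_x$ by appending to $L(w^x,y^x,\xi^x)$ one diagonal entry per pattern. The entry is one if $x$ matches the pattern, and zero otherwise. These matrices have order $s'$.

Call $\varphi$ *good* if it has a correction and
$$\frac1N\sum_x\kappa_x\ge\frac12,\qquad\frac1N\sum_x\kappa_xf(z_x)\le\eta.\tag{12}$$
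By Lemma 3, these two averages have means $1$ and $0$. Each is a sum of $H$ independent terms, one per block, of absolute value at most $2M\ell/H$. So their variances are $O(1/H)$. By Chebyshev's inequality and Lemma 4 or 5, $\varphi$ is good with probability at least $1/2$.

Let $d(\varphi)$ be the least number of blocks whose signs must be changed to make $\varphi$ good. Changing one block changes $d$ by at most one. Since $\Pr[d=0]\ge1/2$, the lower tail bound for bounded differences gives $\mathbb Ed\le\sqrt H$. For large $q$, the upper tail bound then gives
$$\Pr[d>\delta H]\le\exp\bigl(-2(\delta H-\sqrt H)^2/H\bigr)\le e^{-\delta^2H}.$$

Suppose that $\varphi$ differs from a good $\varphi^0$ in at most $\delta H$ blocks. Put $\tilde\theta_x=\kappa_x/N+\nu_x$, where $\kappa_x$ and the correction $\nu$ are those of $\varphi^0$. Then $\tilde\theta(X')\ge1/2$, and $\tilde\theta(X'')\le M|X''|/N+2\eta$ for all $X''$. So $\theta=\tilde\theta/\tilde\theta(X')$ satisfies (11). Since $\mathcal A$ and $L$ are affine, (7) gives $(w,y)\in Q$.

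Let $X_\pi$ be the set of $x\in X'$ that match $\pi$. The appended diagonal entries give $\tilde\theta(X_\pi)\ge0$ for every $\pi$. By Lemma 2,
$$c^\top y=\Lambda\sum_{\pi\text{ violated under }\varphi}\theta(X_\pi)\ge0.$$
A pattern violated under $\varphi$ is violated under $\varphi^0$ or lies in a changed block. By (12), the values $\tilde\theta(X_\pi)$ for patterns of the first kind sum to at most $\eta+2\eta\ell$.

The changed blocks contain at most $2\delta N$ elements of $X'$, each matching $\ell$ patterns. So the sum for the second kind is at most $\ell(2M\delta+2\eta)=4\eta\ell$. After normalization, $c^\top y\le14\eta\ell\Lambda<\Lambda/\rho$. ∎

## 7 Lower bounds on the number of leaves

### 7.1 Arbitrary formulations

*Proof of Theorem 2.* We use the graph and weights of Section 5. Put $R=q^{h-1}$. Call a group *free* in a subproblem $(A,B)$ if $A$ misses it, and let $B_0$ be the part of $B$ lying in free groups. Call $(A,B)$ *shallow* if $A$ consists of at most $b-\sigma$ selectors from distinct groups and $|B_0|\le R$.

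We first show that, with the required probability, no shallow subproblem can be a leaf. For a shallow $(A,B)$, let $X'$ be the set of transversals that contain $A$ and avoid $B$. This set depends only on $(A,B_0)$. For large $q$, its size satisfies
$$N\ge(q^p-R)^{b-|A|}\ge\tfrac12q^{p(b-|A|)}=\Omega(n^\sigma).\tag{13}$$
At least one group is free, so the $q^{p(b-|A|)}$ transversals containing $A$ are spread evenly over the blocks. By (13), $X'$ is balanced. By Lemma 2, its points belong to $Q_A$.

Since $\ell q^{p-1}=O(n^{1-1/p})$, Lemma 6 applies to $Q_A$ and $X'$ when $\gamma$ is small and $n$ is large. The point it provides is an affine combination of transversals in $X'$, so it satisfies all the fixings of $(A,B)$. Hence
$$\mathrm{LB}_c(A,B)<\Lambda/\rho\le\mathrm{OPT}(c)/\rho.\tag{14}$$

There are at most $(n+1)^{b+R}=e^{o(H)}$ pairs $(A,B_0)$. So (14) holds for all shallow subproblems simultaneously, except with probability at most $e^{-\delta^2H/2}$. This is at most $\exp(-n^{1-\varepsilon})$, because $H=\Theta(n^{1-\ell/p})$ and $\ell/p<\varepsilon$.

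Fix such weights and a $\rho$-certificate. Call a branching *useful* if its variable is a selector in a free group. For each $I\subseteq[R]$ with $|I|=b-\sigma+1$, walk down from the root as follows:

1. At the $i$-th useful branching, fix the variable to one if $i\in I$, and to zero otherwise.
2. At every other branching, fix the variable to zero.
3. Stop once $|I|$ variables have been fixed to one.

Every subproblem visited before the stop is shallow, and hence is not a leaf. The tree is finite, so the walk reaches its stop. The walks for two different sets $I$ separate at the first index on which the sets differ, and so they end in disjoint subtrees. The number of leaves is therefore at least
$$\binom R{b-\sigma+1}=\Omega\bigl(n^{(b-\sigma+1)(1-(\ell+1)/p)}\bigr).$$
By (5), this exceeds $n^{b-\sigma+1-\varepsilon}$ for large $n$. ∎

### 7.2 Valid inequalities

*Proof of Theorem 3.* Repeat the preceding proof with $Q_A\cap\{w\ge0\}$ in place of $Q_A$. The $n$ additional inequalities are negligible, because $\sigma\ge2$. It suffices to show that the point $(w,y)$ obtained at a shallow subproblem satisfies (1)–(4).

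The vector $w$ is nonnegative, vanishes outside $U$, and has $w(U_g)=1$ for all $g$. Let $U_{g,a}$ be the set of selectors in $U_g$ with first coordinate $a$. If $U_g$ is free, (13) shows that at most a fraction $2/q$ of $X'$ uses a selector of $U_{g,a}$. For large $q$, inequality (11) gives
$$w(U_{g,a})\le4M/q+4\eta\le\tfrac12.\tag{15}$$

*Inequalities (3) and (4).* By Lemma 1(a), $J_S\cap U=S\cap U$ whenever $|S|\le b$. Since $w\le\mathbf 1$, this gives (4). In (3), the node $i$ lies in $J_j\setminus\{j\}$, so it is not a selector. Thus $w_i=0\le w_j$.

*No-good cuts.* By (15), every node outside $A$ has $w_i\le1/2$. A $b$-set $W$ has at least two such nodes, so $w(W)\le b-1$. The right-hand side of (2) is then nonpositive, while $c^\top y\ge0$.

*Benders-like cuts.* Let $K$ be a $k$-subcore. If $c(K)=0$, then (1) holds. Otherwise $K$ contains a terminal, and it suffices to prove $w(K)\ge1$. This is clear if $K$ contains a whole group, so assume that every group has a selector outside $K$.

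Suppose that two selectors in some $U_g\setminus K$ have different first coordinates. Then $U\setminus K$ contains two transversals with different values of $\lambda_1$. It therefore derives $\mathrm{Diff}[1,a]$ for every $a$, and hence every gate $\mathrm{Out}[\pi]$. This contradicts Lemma 1(c), since $K$ contains a terminal.

So each set $U_g\setminus K$ lies in a single $U_{g,a}$. By (15), $w(K\cap U_g)\ge1/2$ for every free group. At least two groups are free, so $w(K)\ge1$. ∎

## 8 Conclusion

For fixed $k\ge3$ and a fixed budget, we determined the worst-case trade-off between the size of a weight-independent formulation and the amount of branching on collapsers. Partial enumeration attains it, up to a factor $n^{o(1)}$ in the number of leaves. Semidefinite constraints, bounded degrees and any fixed optimality tolerance leave the exponents unchanged. For sizes $n^\alpha$ with $\alpha\ge1$, so do the cuts (1)–(4).

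The results do not cover branching on the survival variables $y$ or on general disjunctions. Nor do they cover arbitrary weight-dependent constraints, such as those of the nonlinear model of Cerulli et al., where dualization moves the weights into the constraints. These cases and the thresholds $k\le2$ are natural directions for further work. It would also be interesting to know whether every linear relaxation of size $n^{b-\varepsilon}$ can be forced to have root bound exactly zero on an instance with positive optimum.
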